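\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\hK}{\hat K}
\newcommand{\hT}{\hat\Theta}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{On Power Laws in the Lazy Training of Deep Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Power-law spectra of neural kernels, and the scaling laws that follow from them, are usually traced to the data. We prove that depth and locality are enough to create them. We consider infinitely wide strided convolutional networks of depth of order $\log D$, whose inputs are $D$ independent random signs. For every activation satisfying a mild non-degeneracy condition, the $j$-th eigenvalue of the tangent kernel is $j^{-\beta+o(1)}$ for $\log D\ll\log j\le D^{c_0}$, where $\beta$ depends neither on the dimension nor on the depth. For bias-free ReLU networks, $\beta=1$ and the law holds from $j=D$ on. This is the decay that Chizat, Oyallon and Bach observed for a linearized VGG network on random pixels. In the ordered phase, activations with geometrically decaying Hermite coefficients give $\beta>1$. Lazy training then learns a random network of the same architecture from $n\le\exp(D^{c_0})$ noisy samples with error $(n/D)^{-(1-1/\beta)+o(1)}$, and no algorithm does better. At the edge of chaos, for non-overlapping filters, we compute the limiting learning curve: it is $n^{-1/(\log D\log\log D)}$ for smooth activations, and an explicit function of $\log n/\log^2D$ for ReLU.
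\end{abstract}

\section{Introduction}

A network trained at a large output scale follows its linearization. Chizat, Oyallon and Bach~\cite{cob} call this \emph{lazy training}, and its speed and accuracy are governed by the spectrum of the tangent kernel~\cite{jacot}. They found that a linearized VGG network could not even fit the CIFAR-10 training set, and traced this to eigenvalues that decay roughly like $1/j$. The same decay appeared when the images were replaced by random pixels, so they suggested that it belongs to the architecture~\cite[App.~C.3]{cob}.

The usual accounts of neural scaling laws do not cover this observation. They derive the exponent from a power law in the data covariance~\cite{maloney} or from a low intrinsic dimension~\cite{spigler,bahri}, and white noise has neither. For a fully connected network on $D$ random signs, symmetry forces the spectrum to be a staircase with steps of length $\binom Dk$~\cite{yangsalman}. We show that for a deep convolutional network the staircase becomes a power law, we characterize its exponent, and we derive the resulting learning curves.

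\subsection{Presentation of the model}

Pixels are indexed by $\ZZ^d$, with $d=2$ for images. We fix a stride $b\ge2$ and a filter size $f$ that is a multiple of $b$, and set $F=\{0,\dots,f-1\}^d$ and $q=b^d$. The network has $m_\ell$ channels at level $\ell$, with $m_0=1$ and $x^0=x$:
\[
x^{\ell+1}_p=\sigma\Big(\sqrt{\tfrac{1-\gamma}{|F|m_\ell}}\sum_{u\in F}W^\ell_u\,x^\ell_{bp+u}+\sqrt\gamma\,B^\ell\Big),
\qquad \text{output}=\frac{W^Lx^L_0}{\sqrt{m_L}}.
\]
All parameters are initialized as independent standard normal variables. The weights are trained and the biases, of variance $\gamma\in[0,1)$, are fixed. The output depends on a cube $R_L$ of $D\asymp q^L$ pixels, and $x$ is uniform on $\{\pm1\}^{R_L}$.

We normalize the activation by $\EE\sigma(g)^2=1$ for standard normal $g$. Let $\kappa(t)=\EE\sigma(g)\sigma(g')$, where $g,g'$ are standard normal with correlation $\gamma+(1-\gamma)t$. By Mehler's formula, $\kappa(t)=\sum_ka_kt^k$ with $a_k\ge0$ and $\sum_k a_k=1$.

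At infinite width, the covariance $K_L$ of the output and the tangent kernel $\Theta_L$ at a pair $(x,x')$ are functions of $z=(x_px'_p)_p$. They are given by the following recursion~\cite{arora,yang}, which we take as their definition:
\begin{equation}\label{eq:rec}
K_0=\Theta_0=z_0,\qquad K_{\ell+1}=\kappa(A_\ell K_\ell),\qquad
\Theta_{\ell+1}=K_{\ell+1}+\kappa'(A_\ell K_\ell)\,A_\ell\Theta_\ell .
\end{equation}
Here $A_\ell=|F|^{-1}\sum_{u\in F}\tau_{b^\ell u}$, and $\tau_p$ translates the variables by $p$. Write $G=\sum_S\hat G(S)z^S$ with $z^S=\prod_{p\in S}z_p$. The eigenfunctions of both kernels are the monomials $x^S$, with eigenvalues $\hK_L(S)$ and $\hT_L(S)$.

\subsection{Why should a power law occur?}

\paragraph{Pairs of pixels.} We begin with a heuristic. Let $\chi=\kappa'(1)\le1$. Each level multiplies the influence of a pixel by about $\chi/q$. Two pixels at distance $b^\ell$ travel separately through $\ell$ levels before they interact. Their eigenvalue is thus smaller than that of a single pixel by a factor $(\chi/q)^\ell$, and there are about $Dq^\ell$ such pairs. This suggests a power law with exponent $1+\log(1/\chi)/\log q$.

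\paragraph{Larger sets.} Pairs only give an upper bound on the exponent, because sets that branch at many scales have smaller eigenvalues but are far more numerous. Placing $k$ blocks of depth $h$ side by side costs a constant factor per block and multiplies their eigenvalues. So the number of eigenvalues above $1/t$ grows at least like $t^s$ as soon as $\sum_S\hK_h(S)^s$ is large for a single $h$. We prove that this criterion is exact.

\subsection{Content and contributions}

\begin{itemize}
\item In Section~\ref{sec:spectrum} we prove, under Assumption~\ref{ass}, that the spectrum follows a power law. We characterize the exponent and give conditions for it to equal $1$ or to exceed $1$.
\item In Section~\ref{sec:curves} the target is a random network with the same architecture. When the exponent exceeds $1$ we obtain optimal scaling laws, uniformly in the depth. When $\chi=1$ and filters do not overlap, we obtain exact limiting curves for ReLU and for all activations with $\kappa''(1)<\infty$.
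\end{itemize}
All results concern the kernels~\eqref{eq:rec}. They do not cover the VGG experiment itself, which involves finite width, max-pooling and $500$ samples.

\section{Analysis of the Spectrum}\label{sec:spectrum}

\subsection{Theoretical setting}

\begin{assumption}\label{ass}
The coefficients $a_0,a_1,a_2$ are positive and $\chi=\kappa'(1)$ is finite.
\end{assumption}

This is assumed throughout. It holds for ReLU and, if $\gamma>0$, for every non-affine $\sigma$ with $\EE\sigma'(g)^2<\infty$. One has $\chi=(1-\gamma)\EE\sigma'(g)^2$. The cases $\chi<1$, $\chi=1$ and $\chi>1$ are known as the ordered phase, the edge of chaos and the chaotic phase~\cite{poole}. Bias-free ReLU networks ($\gamma=0$) have $\chi=1$.

We write $\lambda_1\ge\lambda_2\ge\dots$ for the numbers $\hT_L(S)$ with $S\neq\emptyset$. Let $r$ be the least integer with $b^r>f$, and set $c_0=1/(2r\log_2q)$. Constants may depend on $\kappa,d,b,f$ but never on $L$.

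\subsection{The exponent}

\begin{theorem}[General power law]\label{th:law}
Let $s_L\in(0,1)$ be the solution of
\begin{equation}\label{eq:moran}
\sum_{S\ne\emptyset}\hK_L(S)^{s}=1 .
\end{equation}
Then $1/s_L$ converges to some $\beta\in[1,\infty)$. Moreover $\lambda_j=j^{-\beta+o(1)}$ whenever $L\to\infty$, $\log j/\log D\to\infty$ and $\log j\le D^{c_0}$.
\end{theorem}

Equation~\eqref{eq:moran} has the form of Moran's equation for the dimension of a self-similar set, with eigenvalues in the role of contraction ratios.

\begin{theorem}[Value of the exponent]\label{th:value}
\begin{enumerate}
\item[(i)] If $\chi\ge1$, or if some derivative of $\kappa$ is infinite at $1$, then $\beta=1$. This covers ReLU with any $\gamma$.
\item[(ii)] If $\chi<1$ and $a_k$ decays geometrically, then $1<\beta\le1+\log(1/\chi)/\log q$.
\item[(iii)] If $\kappa$ is quadratic, $a_1\in(0,1)$ is fixed and $a_2\to0$, then $\beta\to1+\log(1/a_1)/\log q$.
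\end{enumerate}
\end{theorem}

Part (ii) applies to erf, GELU, sine and non-affine polynomial activations once $\gamma$ is large enough. By (iii), its upper bound cannot be improved in general, and the exponents that occur are dense in $[1,\infty)$.

\subsection{Bounds that are uniform in the depth}

When $\beta>1$ or $\chi=1$, the law starts right after the first $D$ eigenvalues. For ReLU, global average pooling makes it start much earlier. The \emph{pooled} network is the sum of the outputs over all translates of an input on a discrete torus more than twice as wide as $R_L$, divided by the square root of the number of translates.

\begin{theorem}[Onset of the power law]\label{th:onset}
\begin{enumerate}
\item[(i)] Assume $\beta>1$ and let $\Lambda=L\chi^L/D$. For each $\epsilon>0$ there is $C$ such that, for $L\ge C$ and integers $1\le i\le\exp(D^{c_0})$,
\[
C^{-1}i^{-\beta-\epsilon}\le\lambda_{iD}/\Lambda\le C\,i^{-\beta+\epsilon}.
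\]
\item[(ii)] If $\chi=1$, then $\lambda_j=j^{-1+o(1)}$ as $L\to\infty$, uniformly for $D\le j\le\exp(D^{c_0})$.
\item[(iii)] For the pooled bias-free ReLU network, the $j$-th eigenvalue is $j^{-1+o(1)}$ whenever $L\to\infty$, $\log j/\log\log D\to\infty$ and $\log j\le D^{c_0}$.
\end{enumerate}
\end{theorem}

\paragraph{Relationship to earlier spectral results.}
The closest works are those of Cagnetta, Favero and Wyart~\cite{cagnetta} and Geifman et al.~\cite{geifman}. They prove polynomial decay for deep convolutional ReLU kernels on products of spheres. There the depth and dimension are fixed while the frequency grows, and the decay rates depend on the sizes of the receptive fields. Xiao~\cite{xiao} lets the dimension grow at fixed depth, with growing filters, and finds a staircase. Here the filters are fixed and the depth grows with the dimension, as in standard architectures. This is what produces an exponent that is free of $D$.

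Our proofs start from the known representation of compositional kernels by branching processes~\cite{daniely,liang}. The combination of fractional moments with a finite-size criterion is borrowed from hierarchical pinning models~\cite{glt}.

\section{Learning Curves}\label{sec:curves}

The teacher is an infinitely wide random network with the same architecture, centered and scaled to unit expected variance:
\[
y=\sum_{S\neq\emptyset}\sqrt{\mu_S}\,g_S\,x^S,\qquad \mu_S=\frac{\hK_L(S)}{v_L},\qquad v_L=\sum_{S\ne\emptyset}\hK_L(S),
\]
where the $g_S$ are independent standard normal variables. The student is the linearized network, started from zero output, with its mean over inputs removed. We consider the risk $\EE\|\hat y-y\|_{L^2}^2$ of three predictors:
\begin{itemize}
\item $r_{\rm time}(t)=\sum_{S\ne\emptyset}\mu_Se^{-2t\hT_L(S)}$ is the risk of gradient flow on the population square loss at time $t$;
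\item $r_{\rm ridge}(n)$ is the risk of the student trained to convergence on $n$ samples with standard normal label noise, using the best deterministic ridge penalty;
\item $r_{\rm opt}(n)$ is the smallest risk of any algorithm given such samples.
\end{itemize}

\subsection{Scaling laws in the ordered phase}

\begin{theorem}[Scaling laws]\label{th:scaling}
Assume $\beta>1$. For each $\epsilon>0$ there is $C$ such that, for $L\ge C$ and integers $1\le i\le\exp(D^{c_0})$, each of $r_{\rm time}(i/\Lambda)$, $r_{\rm ridge}(iD)$ and $r_{\rm opt}(iD)$ lies between
\[
C^{-1}i^{-(1-1/\beta)-\epsilon}\qquad\text{and}\qquad C\,i^{-(1-1/\beta)+\epsilon}.
\]
\end{theorem}

Such a teacher, of any large depth, is thus learned to a fixed error $\delta$ from $D\cdot{\rm poly}(1/\delta)$ samples. Reference~\cite{cagnetta} finds that deep random ReLU teachers suffer from the curse of dimensionality. Theorem~\ref{th:scaling} shows that the curse depends on the activation and the initialization, and is not forced by depth.

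\subsection{Exact curves at the edge of chaos}

\begin{theorem}[Critical learning curves]\label{th:critical}
Assume $\chi=1$ and $f=b$. Let $L\to\infty$ and fix $u>0$.
\begin{enumerate}
\item[(i)] If $\kappa''(1)<\infty$ and $\log n\sim u\log D\log\log D$, then $r_{\rm time}(n)$, $r_{\rm ridge}(n)$ and $r_{\rm opt}(n)$ all converge to $e^{-u}$.
\item[(ii)] For bias-free ReLU there is $c_q>0$ such that, if $\log n\sim u\,c_q\log^2D$, they all converge to
\[
(1+2u)\,e^u\operatorname{erfc}(\sqrt u)-2\sqrt{u/\pi}.
\]
\end{enumerate}
\end{theorem}

The curve in (i) does not depend on the activation or on the stride. In both cases the limit tends to $1$ as $u\to0$, so polynomially many samples do not give a non-trivial risk, while quasi-polynomially many give any fixed accuracy.

\section{Discussion}

For the networks studied here, the ill-conditioning suspected in~\cite{cob} is indeed a property of the architecture, and the $1/j$ decay is the extreme member of a family of power laws. A scaling exponent therefore need not measure anything about the inputs: with the inputs fixed to white noise, it can be moved across $(0,1)$ by changing the activation shared by teacher and student. We have no closed form for $\beta$ in general. Pooling between layers, finite width, and the effect of non-lazy training on the exponent remain open.

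\appendix
\section*{Supplementary material}
Appendix~\ref{app:walk} describes the kernels through a branching random walk. Appendix~\ref{app:proofs} proves the theorems. The letters $c,C$ denote positive constants independent of $L$, which may change between occurrences.

\section{The linearized model as a branching random walk}\label{app:walk}

\subsection{Representation of the eigenvalues}

Start with one particle at level $L$ and site $0$. A particle at level $\ell+1$ and site $p$ has $\xi$ children, where $\PP(\xi=k)=a_k$. They are placed at level $\ell$ on sites $bp+u$, with independent uniform $u\in F$. Let $N_\ell$ count the particles at level $\ell$, let $N=\sum_{\ell}N_\ell$, and let $\bS$ be the set of sites holding an odd number of level-$0$ particles. Conditioning on the first generation shows that $\EE z^{\bS}$ and $\EE[Nz^{\bS}]$ satisfy~\eqref{eq:rec}. Hence
\[
\hK_L(S)=\PP(\bS=S),\qquad \hT_L(S)=\EE[N;\bS=S].
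\]
With $Q_L=\PP(N_0>0)$, it follows that
\begin{equation}\label{eq:basic}
\hT_L(S)\ge(L+1)\hK_L(S)\ \ (S\ne\emptyset),\qquad
\sum_S\hT_L(S)=\sum_{\ell=0}^L\chi^\ell,\qquad v_L\le Q_L\le\chi^L .
\end{equation}
The \emph{pattern} of a particle is defined like $\bS$, using only its descendants. Given the levels $\ge h$, the patterns of the level-$h$ particles are independent, and $\bS$ is their symmetric difference.

We also use the spine decomposition~\cite{lpp}. The expectation of a sum over level-$h$ particles equals $\chi^{L-h}$ times an expectation for a tree with one marked line of descent down to level $h$. Marked particles above level $h$ have independent numbers $\hat\xi$ of children, with $\PP(\hat\xi=k)=ka_k/\chi$. Unmarked particles and all displacements follow the usual rules.

\subsection{Geometry and notation}

The \emph{field} of site $p$ at level $\ell$ is $b^\ell p+R_\ell$, where $R_\ell=\sum_{j<\ell}b^jF$ is a cube of side between $b^\ell$ and $fb^\ell$. Thus $q^\ell\le|R_\ell|\le|F|q^\ell$, and distinct sites that are congruent modulo $f$ have disjoint fields.

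Let $\pi_n$ be the law of $\sum_{j<n}b^ju_j$ for independent uniform $u_j\in F$. Its support is $R_n$, and
\[
\Pi_{h,L}:=A_{L-1}\cdots A_h=\sum_p\pi_{L-h}(p)\,\tau_{b^hp}.
\]
Since $b$ divides $f$, the remainder of $u_j$ modulo $b$ is uniform and independent of the quotient. So $\pi_n$ is a convolution with the uniform law on $q^n$ points, and $\pi_n\le q^{-n}$. The sites with $\pi_n(p)\ge(2|F|q^n)^{-1}$ carry at least half of the mass. Choosing a class modulo $f$, we obtain
\begin{equation}\label{eq:sites}
\text{at least }\tfrac{q^n}{2|F|}\text{ sites with disjoint fields and }\pi_n(p)\ge\tfrac1{2|F|q^n}.
\end{equation}

All polynomials below have non-negative coefficients, and $\succeq$ compares them coefficient by coefficient. For $0<s\le1$, set
\[
G^\circ=G-\hat G(\emptyset),\qquad [G]_s=\sum_{S\ne\emptyset}\hat G(S)^s,\qquad Z_\ell(s)=[K_\ell]_s .
\]
Since $(x+y)^s\le x^s+y^s$, we have $[G+G']_s\le[G]_s+[G']_s$, and $[(G^\circ)^k]_s\le[G]_s^k$ for $k\ge1$.

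Let $H_\ell=A_\ell K_\ell^\circ$ and $w_L=\prod_{\ell<L}\kappa'(1-v_\ell)$, so that $a_1^L\le w_L\le\chi^L$. Expanding $\kappa$ around $1-v_\ell$ only rearranges non-negative terms, and gives
\begin{equation}\label{eq:step}
K_{\ell+1}^\circ=\kappa'(1-v_\ell)H_\ell+U_\ell,\qquad
U_\ell=\Big(\sum_{k\ge2}\frac{\kappa^{(k)}(1-v_\ell)}{k!}H_\ell^k\Big)^\circ .
\end{equation}
By iteration, for $h\le L$,
\begin{equation}\label{eq:duhamel}
\frac{K_L^\circ}{w_L}=\frac{\Pi_{h,L}K_h^\circ}{w_h}+\sum_{\ell=h}^{L-1}\frac{\Pi_{\ell+1,L}U_\ell}{w_{\ell+1}} .
\end{equation}
Put $\theta_L=w_L^sq^{(1-s)L}$, so that $\theta_{L+1}\ge a_1\theta_L$. We have $q^{(1-s)n}\le\sum_p\pi_n(p)^s\le|F|q^{(1-s)n}$. Taking $h=0$ in~\eqref{eq:duhamel} therefore gives
\begin{equation}\label{eq:ratio}
1\le\frac{Z_L(s)}{\theta_L}\le|F|\Big(1+\sum_{\ell<L}\frac{[U_\ell]_s}{a_1\theta_\ell}\Big).
\end{equation}
In particular $v_L\ge w_L$.

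\subsection{Anti-concentration lemma}

\begin{lemma}\label{lem:anti}
For each $\delta>0$ there are $h$ and $M$ such that, given any configuration of at least $M$ particles at level $h$, every value of $\bS$ has conditional probability at most $\delta$. Moreover $\max_{S\ne\emptyset}\hK_L(S)\to0$.
\end{lemma}

\begin{proof}
The conditional probabilities are the coefficients of a product $G$ of translates of $K_h$. They are thus at most $\EE_z|G(z)|$, with $z$ uniform. For $h\ge1$ the coefficients of $K_h$ sum to $1$, and they are positive on $\emptyset$ and on every singleton of $R_h$. Hence $|K_h(z)|<1$ unless $z\equiv1$ on $R_h$.

Choose $h$ with $2^{-|R_h|}<\delta$. Among $M$ particles, either $\sqrt M$ share a site or $\sqrt M/|F|$ have disjoint fields. So $\EE_z|G|$ is at most $\EE_z|K_h|^{\sqrt M}$ or $(\EE_z|K_h|)^{\sqrt M/|F|}$, and both are below $\delta$ for large $M$.

If $S\neq\emptyset$, fix a pixel of $S$. It lies in at most $|F|$ fields of level $h$, and the event $\bS=S$ requires one of these sites to be occupied. Given the genealogy, the site of each level-$h$ particle has law $\pi_{L-h}$. Hence $\hK_L(S)\le\delta+M|F|q^{h-L}$.
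\end{proof}

\section{Proofs of the theoretical results}\label{app:proofs}

Define
\[
s_*=\inf\{s\in(0,1]:\ \textstyle\sup_\ell Z_\ell(s)<\infty\},\qquad\beta=1/s_* .
\]
The set contains $1$, and $s_*>0$ because $Z_\ell(s)\ge(a_1^sq^{1-s})^\ell$. Each $Z_\ell$ is non-increasing in $s$.

\subsection{Proof of Theorem~\ref{th:law} (general power law)}

\begin{lemma}[Lower bound]\label{lem:lower}
Let $0<s<s_*$. Then $Z_\ell(s)\to\infty$. Moreover there is $C$ such that, for $L\ge C$ and $1\le i\le\exp(D^{c_0})$:
\begin{enumerate}
\item[(a)] at least $iD$ non-empty sets satisfy $\hK_L(S)\ge w_L\,i^{-1/s}/(CD)$;
\item[(b)] at least $i$ translation classes of non-empty sets satisfy $\sum_p\hK_L(S+p)\ge w_L\,i^{-1/s}/C$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1 (concatenation).} We write $\otimes$ for a product of translates with disjoint sets of variables. Iterating $K_{\ell+1}\succeq a_1A_\ell K_\ell$ gives
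\[
A_{h+r-1}K_{h+r-1}\succeq a_1^{r-1}|F|^{-r}\big(K_h+\tau_{b^hfe_1}K_h\big),
\]
because $0$ and $fe_1$ belong to $R_r$. These two translates have disjoint fields. Let $\eta=a_2a_1^{2r}|F|^{-2r}$ and $J_h=\eta K_h$. The quadratic and linear terms of $\kappa$ give, for every $h$,
\[
J_{h+r}\succeq J_h\otimes J_h,\qquad J_{h+r}\succeq\eta J_h .
\]
The first inequality yields $J_{h+rn}\succeq J_h^{\otimes2^n}$. More generally,
\begin{equation}\label{eq:concat}
J_{h+rn}\succeq\eta^nJ_h^{\otimes k}\qquad(1\le k\le2^n).
\end{equation}
This follows by induction on $n$. If $k\le2^{n-1}$, use the second inequality. Otherwise use the first, with $2^{n-1}$ factors on one side and $k-2^{n-1}$ on the other.

As $s<s_*$, we can fix $h$ with $[J_h]_s>1$. Then $[J_{h+rn}]_s\ge[J_h]_s^{2^n}$. Since also $Z_{\ell+1}\ge(a_1/|F|)Z_\ell$, we get $Z_\ell(s)\to\infty$.

\textbf{Step 2 (counting).} Let $t_1,\dots,t_m$ be the positive coefficients of $J_h^\circ$. Their sum is less than $1$, so $\sum_jt_j^{s_1}=1$ for some $s_1\in(s,1)$. Fix $s_2\in(s,s_1)$.

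Draw $k$ independent indices with probabilities $t_j^{s_1}$, and let $E_0=\sum_jt_j^{s_1}\log(1/t_j)>0$. By the law of large numbers, with probability tending to $1$ the product of the selected $t_j$ is $e^{-kE_0+o(k)}$. Each such word has probability $e^{-s_1kE_0+o(k)}$. Take $E$ with $E_0<E<E_0s_1/s_2$. Then for all $k\ge k_0$, where $k_0\ge2$, at least $e^{s_2kE}$ non-constant coefficients of $J_h^{\otimes k}$ exceed $e^{-kE}$.

Let $h_k=h+r\lceil\log_2k\rceil$. By~\eqref{eq:concat}, at least $e^{s_2kE}$ non-constant coefficients of $K_{h_k}$ exceed $k^{-C}e^{-kE}$.

\textbf{Step 3 (propagation to level $L$).} Suppose $h_k\le L$. By~\eqref{eq:duhamel}, $K_L^\circ\succeq(w_L/w_{h_k})\Pi_{h_k,L}K_{h_k}^\circ$. The quantities $w_{h_k}$, $q^{h_k}$ and $|R_{h_k}|$ are at most $k^C$. Using the sites in~\eqref{eq:sites}, we find at least $Dk^{-C}e^{s_2kE}$ non-empty sets with
\[
\hK_L(S)\ge(w_L/D)\,k^{-C}e^{-kE}.
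\]
Also $\sum_p\hK_L(S+p)\ge(w_L/w_{h_k})\hK_{h_k}(S)$, and a translation class has at most $|R_{h_k}|$ members inside $R_{h_k}$. So at least $k^{-C}e^{s_2kE}$ classes have weight at least $w_Lk^{-C}e^{-kE}$.

Take the least $k\ge k_0$ with $k^{-C}e^{s_2kE}\ge i$. As $i\to\infty$ we have $k^{-C}e^{-kE}=i^{-1/s_2+o(1)}$, so this quantity is at least $c\,i^{-1/s}$ for all $i$. Finally $k\le CD^{c_0}$ gives $q^{h_k}\le Ck^{r\log_2q}\le C\sqrt D$, so $h_k\le L$ for large $L$.
\end{proof}

\begin{lemma}[Upper bound]\label{lem:upper}
Assume $s_*<1$. Then $\chi<1$, $\beta\le1+\log(1/\chi)/\log q$, all moments of $\xi$ are finite, and $w_L\asymp v_L\asymp\chi^L$. For $s_*<s\le1$ we have $Z_L(s)\to0$ and
\[
[\Theta_L]_s\le C\,D^{1-s}(L\chi^L)^s .
\]
\end{lemma}

\begin{proof}
Fix $s'\in(s_*,s)$, so that $Z_\ell(s')\le C$ for all $\ell$. We repeatedly use
\begin{equation}\label{eq:interp}
[G]_s\le\big(\max_{S\ne\emptyset}\hat G(S)\big)^{s-s'}[G]_{s'} .
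\end{equation}

\textbf{Step 1 (the phase is ordered).} Lemma~\ref{lem:anti} and~\eqref{eq:interp} with exponent $1$ give $v_\ell\to0$, so $w_\ell=\chi^\ell e^{o(\ell)}$. The lower bound in~\eqref{eq:ratio} then forces $\chi^{s'}q^{1-s'}\le1$. This gives $\chi<1$ and, letting $s'\downarrow s_*$, the bound on $\beta$. By~\eqref{eq:basic} and~\eqref{eq:interp}, $Z_\ell(s)\le C\chi^{(s-s')\ell}$.

\textbf{Step 2 (moments).} Let $h\ge1$, $G=A_hK_h$ and $n=|R_{h+1}|$. The coefficients of $G$ on $\emptyset$ and on the singletons of $R_{h+1}$ are at least $c^h$. Hence $|G(z)|\le1-2c^h$ for $z\not\equiv1$. For a suitable $C_1$ and all $k\ge C_1^h$, we get $|G(z)|^k\le2^{-n-1}$ at these points. All $2^n$ coefficients of $G^k$ are then at least $2^{-n-1}$, so
\[
C\ge Z_{h+1}(s')\ge(2^n-1)\big(2^{-n-1}\PP(\xi\ge C_1^h)\big)^{s'} .
\]
Thus $\PP(\xi\ge C_1^h)\le Ce^{-cq^h}$, and $\xi$ has all moments. In particular $\kappa'(1-v_\ell)\ge\max(a_1,\chi-\kappa''(1)\chi^\ell)$, which gives $c\chi^L\le w_L\le v_L\le\chi^L$.

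\textbf{Step 3 (the covariance).} Split the sum defining $U_\ell$ at order $M$. Since $[H_\ell]_s\le|F|Z_\ell(s)$, the terms with $k\le M$ contribute at most $CZ_\ell(s)^2$ to $[U_\ell]_s$. Call the rest $T$. Its coefficients sum to at most $\kappa^{(M+1)}(1)v_\ell^{M+1}$ by Taylor's formula, and $[T]_{s'}\le Z_{\ell+1}(s')\le C$. By~\eqref{eq:interp}, for $M$ large enough,
\[
[T]_s\le C\chi^{(M+1)(s-s')\ell}\le C(a_1/2)^\ell\le C2^{-\ell}\theta_\ell .
\]
By~\eqref{eq:ratio}, the ratios $\rho_\ell=Z_\ell(s)/\theta_\ell$ satisfy $\rho_L\le C+C\sum_{\ell<L}Z_\ell(s)\rho_\ell$. As $\sum_\ell Z_\ell(s)<\infty$, the discrete Gr\"onwall inequality shows that they are bounded. Hence, for every $s\in(s_*,1]$,
\begin{equation}\label{eq:Z}
Z_L(s)\le CD^{1-s}\chi^{sL}.
\end{equation}

\textbf{Step 4 (the tangent kernel).} The total progeny of our subcritical process has all moments. Indeed it exceeds $n$ with probability at most $\PP(\xi_1+\dots+\xi_n\ge n)$, which decays faster than any power of $n$. In the spine decomposition, $N$ is therefore $L+1$ plus a sum of $L$ variables with bounded moments of every order. Minkowski's inequality gives
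\[
\EE[N^M;\bS\ne\emptyset]\le\EE[N^MN_0]\le CL^M\chi^L .
\]
By H\"older's inequality, $\hT_L(S)\le\EE[N^M;\bS=S]^{1/M}\hK_L(S)^{1-1/M}$. Applying it again to the sum over $S$,
\[
[\Theta_L]_s\le(CL^M\chi^L)^{s/M}Z_L(s'')^{1-s/M},\qquad s''=\frac{s(M-1)}{M-s}.
\]
For large $M$ we have $s''>s_*$, and~\eqref{eq:Z} gives the claim.
\end{proof}

We now prove the theorem. For $L\ge1$, $Z_L$ decreases continuously from $Z_L(0^+)\ge2$ to $Z_L(1)<1$, so $s_L$ is well defined. By the lemmas, $Z_L(s)\to\infty$ for $s<s_*$ and $Z_L(s)\to0$ for $s_*<s\le1$. Hence $s_L\to s_*$.

In the stated range, $D$, $w_L$, $L\chi^L$ and $\sum_{\ell\le L}\chi^\ell$ are all $j^{o(1)}$. Lemma~\ref{lem:lower}(a) with $i=\lceil j/D\rceil$ and~\eqref{eq:basic} give $\lambda_j\ge j^{-\beta-o(1)}$. Conversely, $j\lambda_j^s\le[\Theta_L]_s$. We conclude by Lemma~\ref{lem:upper} if $\beta>1$, and by~\eqref{eq:basic} with $s=1$ if $\beta=1$. \qed

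\subsection{Proof of Theorem~\ref{th:value} (value of the exponent)}

Part (i) and the upper bound in (ii) follow from Lemma~\ref{lem:upper}.

Under the assumptions of (ii), $\kappa^{(k)}(1)/k!\le C^k$ with $C\ge1$. So~\eqref{eq:step} gives
\[
Z_{\ell+1}(s)\le\chi^s|F|^{1-s}Z_\ell(s)+\sum_{k\ge2}\big(C|F|Z_\ell(s)\big)^k .
\]
Hence there are $s_0<1$ and $\delta>0$ such that, for $s\in[s_0,1]$, $Z_\ell(s)<\delta$ implies $Z_{\ell+1}(s)<\delta$. Choose $\ell$ with $Z_\ell(1)\le\chi^\ell<\delta$. As $Z_\ell$ is a finite sum, $Z_\ell(s)<\delta$ for some $s\in[s_0,1)$. Thus $s_*\le s<1$.

For (iii), fix $s<1$ with $a_1^sq^{1-s}<1$. For small $a_2$, the sequence $\theta_\ell\le(\chi^sq^{1-s})^\ell$ has a uniformly bounded sum. Here $[U_\ell]_s\le a_2^s|F|^2Z_\ell(s)^2$, so~\eqref{eq:ratio} reads
\[
\rho_L\le|F|+a_2^sa_1^{-1}|F|^3\sum_{\ell<L}\theta_\ell\rho_\ell^2 .
\]
By induction $\rho_L\le2|F|$ when $a_2$ is small enough, and then $s_*\le s$. Together with (ii) and $\chi\to a_1$, this proves the claim. \qed

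\subsection{Proof of Theorem~\ref{th:onset} (onset of the power law)}

Part (i) follows from Lemma~\ref{lem:lower}(a), \eqref{eq:basic}, Lemma~\ref{lem:upper} and $iD\lambda_{iD}^s\le[\Theta_L]_s$.

If $\chi=1$, the process dies out, so $v_\ell\to0$ and $w_L=D^{-o(1)}$. Lemma~\ref{lem:lower}(a) gives the lower bound in (ii), and~\eqref{eq:basic} gives $\lambda_j\le(L+1)/j$.

For (iii), the non-constant eigenfunctions of the pooled kernel are the normalized sums $\sum_px^{S+p}$. The torus is wide enough that the translates of a non-empty $S\subset R_L$ are distinct, and that translation classes of such sets are the same as in $\ZZ^d$. The eigenvalues are therefore $\sum_p\hT_L(S+p)$, one per class, and they sum to at most $L+1$. This gives the upper bound. For ReLU, $\kappa'(t)=1-\arccos(t)/\pi$ and $v_\ell\le Q_\ell\le C\ell^{-2}$ (see Section~\ref{app:critical}). So $w_L\ge cL^{-C}$, and Lemma~\ref{lem:lower}(b) gives the lower bound. \qed

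\subsection{Proof of Theorem~\ref{th:scaling} (scaling laws)}

Sums are now over $S\ne\emptyset$. We need two known bounds.

The first is due to Opper and Vivarelli~\cite{ov}. Given the inputs, the posterior covariance of the coefficients of $y$ is $({\rm diag}(\mu)^{-1}+\sum_{k\le n}\phi_k\phi_k^\top)^{-1}$, where $\phi_k=(x_k^S)_{S:\mu_S>0}$. Since $\EE\phi_k\phi_k^\top$ is the identity, Jensen's inequality gives
\begin{equation}\label{eq:bayes}
r_{\rm ridge}(n)\ge r_{\rm opt}(n)\ge\sum_S\frac{\mu_S}{1+n\mu_S}.
\end{equation}

The second is the bound of Mourtada and Rosasco~\cite[Thm.~1]{mr}. Consider a well-specified linear model with unit noise variance, features of squared norm at most $R^2$, and feature second moment $\Sigma$. Let $\omega=1+R^2/(\lambda n)$. Ridge regression with penalty $\lambda$ has expected excess risk at most
\[
\omega^2\inf_\vartheta\{\text{excess risk}(\vartheta)+\lambda\|\vartheta\|^2\}+\frac\omega n\operatorname{tr}[(\Sigma+\lambda)^{-1}\Sigma].
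\]
In our case $R^2=[\Theta_L]_1$, and averaging over $y$ gives
\begin{equation}\label{eq:ridge}
r_{\rm ridge}(n)\le\omega^2\sum_S\frac{\lambda\mu_S}{\lambda+\hT_L(S)}+\frac\omega n\sum_S\frac{\hT_L(S)}{\lambda+\hT_L(S)} .
\end{equation}

Let $n=iD$, $s\in(s_*,1)$ and $\nu_S=\hT_L(S)/((L+1)v_L)\ge\mu_S$. Lemma~\ref{lem:upper} gives $\sum_S\nu_S\le C$ and $\sum_S\nu_S^s\le CD^{1-s}$. At time $t=i/\Lambda$ we have $t\hT_L(S)\asymp n\nu_S$.

Take $\lambda=(L+1)v_L/n$ in~\eqref{eq:ridge}, so that $\omega\le C$. All three risks are then at most
\[
C\sum_S\frac{\nu_S}{1+n\nu_S}\le Cn^{s-1}\sum_S\nu_S^s\le C\,i^{s-1}.
\]

Conversely, at most $n^s\sum_S\nu_S^s\le jD$ sets have $n\nu_S>1$, where $j=\lceil Ci^s\rceil$. For large $L$, Lemma~\ref{lem:lower}(a) applies to $2j$. It provides $2jD$ sets with $\mu_S\ge cj^{-\beta-\epsilon}/D$. At least half of them have $n\mu_S\le n\nu_S\le1$. Each of these contributes at least $c\mu_S$ to $r_{\rm time}(t)$ and to~\eqref{eq:bayes}. So all three risks are at least $c\,i^{s(1-\beta-\epsilon)}$. It remains to take $s$ close to $1/\beta$ and $\epsilon$ small. \qed

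\subsection{Proof of Theorem~\ref{th:critical} (critical learning curves)}\label{app:critical}

We use Slack's theorem~\cite{slack}, which extends those of Kolmogorov and Yaglom. If $\kappa(1-t)-(1-t)\sim ct^{1+\alpha}$ as $t\downarrow0$, with $0<\alpha\le1$, then $Q_L\sim(c\alpha L)^{-1/\alpha}$. Moreover, given $N_0>0$, the variable $Q_LN_0$ converges in law to $W$, where
\[
\EE e^{-tW}=1-t(1+t^\alpha)^{-1/\alpha}.
\]
In case (i), $\alpha=1$ and $\PP(W>u)=e^{-u}$. For ReLU, $\kappa''(t)=1/(\pi\sqrt{1-t^2})$, so $\alpha=1/2$ and $a_k\le Ck^{-5/2}$. Then $\PP(W>u)$ has Laplace transform $(1+\sqrt t)^{-2}$, whose inverse is the function in (ii). In both cases $W$ is positive and has no atoms.

\paragraph{Step 1 (reduction).} With $\delta,h,M$ as in Lemma~\ref{lem:anti},
\[
Q_L-v_L\le\PP(0<N_h<M)+\delta Q_{L-h}\le(\delta+o(1))Q_L .
\]
So $v_L\sim Q_L$. Let $\PP_*$ be the law conditioned on $\bS\ne\emptyset$, under which $\bS$ has law $\mu$. The symbols $O_P$ and $o_P$ refer to $\PP_*$, while $\EE$ remains unconditioned. For fixed $h$, $Q_LN_h\to W$ in law under $\PP_*$. A non-negative variable with mean $m$ is $O_P(m/Q_L)$.

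Let $I=-\log\hK_L(\bS)$. It suffices to show that $I/b_L\to W$ in law under $\PP_*$, where $b_L$ is $\log D\log\log D$ in (i) and $c_q\log^2D$ in (ii). Indeed, by~\eqref{eq:basic} the ratio $\hT_L(\bS)/\hK_L(\bS)$ is at least $1$ and has mean $L+1$. So $-\log\hT_L(\bS)$ and $-\log\mu_{\bS}$ both equal $I+O_P(\log L)$. Take $\lambda=L^2/n$ in~\eqref{eq:ridge}. Then $\omega\to1$, and the second term is at most $\omega(L+1)/L^2$. The first sum in~\eqref{eq:ridge}, the sum in~\eqref{eq:bayes} and $r_{\rm time}(n)$ are each $\PP_*(I>\log n)+o(1)$, which tends to $\PP(W>u)$.

We will use the following consequence of Markov's inequality. If $X$ has law $P$ and $P'$ is a sub-probability, then
\begin{equation}\label{eq:code}
-\log P(X)\le-\log P'(X)+L\quad\text{except with probability }e^{-L}=o(Q_L).
\end{equation}

Since $f=b$, the sites form a $q$-ary tree with $D=q^L$ leaves. Let $V$ be the number of vertices in the subtree that joins $\bS$ to the root, and $V_h$ their number at level $h$. Let $Y_h$ count the level-$h$ particles with descendants at level $0$. Then $V_h\le Y_h$ and $\EE Y_h=Q_h$. We call a particle \emph{active} if its pattern is non-empty.

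\paragraph{Step 2 (finite variance).} The subtree has at least $V-2|\bS|$ vertices with exactly one child. So the orbit of $\bS$ under the automorphisms of the tree has at least $q^{V-2|\bS|}$ elements. They all have the same probability, which gives $I\ge(V-2|\bS|)\log q$.

For the converse, fix $\delta\in(0,1)$. Define $P'$ as a product over the internal vertices of the subtree, with factor $(1-\delta)/q$ at a vertex with one child and $\delta2^{-q}$ at the others. This is a sub-probability, so~\eqref{eq:code} gives
\[
I\le V\log\frac q{1-\delta}+|\bS|\log\frac{2^q}\delta+L .
\]
Since $|\bS|\le N_0=O_P(L)$, it remains to prove that $V/(L\log L)\to W$.

A site with exactly one active particle belongs to the subtree. So $V_h$ is at least the number of active level-$h$ particles, minus the number of ordered pairs of them that share a site. The mean number of ordered pairs of level-$h$ particles whose last common ancestor is $k$ levels up is $\kappa''(1)$, and such a pair shares a site with probability $q^{-k}$. Hence $\EE V_h\ge v_h-\kappa''(1)v_h^2$. As $v_h\sim Q_h\asymp1/h$, we get
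\[
\EE\Big[\sum_hY_h-V\Big]=o(\log L).
\]

Next, given $N_h$, the variable $Y_h-Q_hN_0$ is a sum of $N_h$ independent centered terms. Each has variance at most $2Q_h+2Q_h^2(1+h\kappa''(1))\le CQ_h$. By Cauchy--Schwarz, $\EE\sqrt{N_h}\le\sqrt{Q_{L-h}}$. Therefore
\[
\sum_{h=0}^L\EE|Y_h-Q_hN_0|\le C\sum_{h=0}^L\sqrt{Q_hQ_{L-h}}=O(1).
\]
So $V=N_0\sum_{h\le L}Q_h+o_P(L\log L)$. Since $\sum_{h\le L}Q_h\sim Q_L\,L\log L$, this proves (i).

\paragraph{Step 3 (ReLU: collisions).} In the spine decomposition, let $B$ be the number of other level-$h$ particles at the site of the marked one. Given the offspring numbers along the spine, $B$ has mean at most $\sum_{k\ge1}\hat\xi_kq^{-k}$. This series is almost surely finite because $\EE\hat\xi^{1/4}<\infty$. So $B$ is tight, uniformly in $h$ and $L$.

\paragraph{Step 4 (ReLU: convergence).} Fix $h$. Let $\mathbf n=(n_p)$ record the number of active particles at each level-$h$ site, and let $I'=-\log\PP(\bS\mid\mathbf n)$.

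We first compare $I$ and $I'$. Applying~\eqref{eq:code} conditionally on $\mathbf n$ gives $I'\le I+L$. On the other hand $I\le I'-\log\PP(\mathbf n)$. The vector $\mathbf n$ is determined by the plane tree formed by the active level-$h$ particles and their ancestors, with their displacements. This tree has at most $\sum_{\ell\ge h}Y_\ell$ vertices, and there are at most $(4q)^k$ such labeled trees with $k$ vertices. Giving each the weight $(8q)^{-k-1}$ in~\eqref{eq:code}, we obtain
\begin{equation}\label{eq:II}
|I-I'|\le L+C\Big(1+\sum_{\ell\ge h}Y_\ell\Big),\qquad\EE\sum_{\ell\ge h}Y_\ell\le C/h,
\end{equation}
where the first bound holds with $\PP_*$-probability tending to $1$.

Given $\mathbf n$, the restrictions of $\bS$ to the level-$h$ fields are independent. Let $\mathcal H(k)\le k\mathcal H(1)$ be the entropy of the symmetric difference of $k$ independent non-empty patterns. Then $I'$ is a sum of at most $N_h$ independent terms with means $\mathcal H(n_p)$. Their variances are bounded in terms of $h$, because there are finitely many patterns. Also $\sum_pn_p$ is binomial with parameters $N_h$ and $v_h$. Since $\EE\sqrt{N_h}\to0$, both
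\[
I'-\sum_p\mathcal H(n_p)\qquad\text{and}\qquad\sum_pn_p-v_hN_h
\]
are $o_P(1/Q_L)$.

Let $e_h=v_h\mathcal H(1)$. A pattern can be encoded with $q$ bits per vertex of its subtree, so $e_h\le q\sum_\ell Q_\ell\le C$. Only active particles that share a site with another active particle contribute to $\sum_p(n_p\mathcal H(1)-\mathcal H(n_p))$. The mean of this non-negative sum is thus at most $e_h\,\EE\min(1,v_hB)$, where $B$ has its spine law. By Step~3 this tends to $0$ as $h\to\infty$, uniformly in $L$.

Together with~\eqref{eq:II}, this shows that $Q_LI-e_hQ_LN_h\to0$ in $\PP_*$-probability when $L\to\infty$ and then $h\to\infty$. Let $e_*$ be a limit point of $(e_h)$. Letting $h\to\infty$ along the corresponding subsequence gives $Q_LI\to e_*W$ in law.

\paragraph{Step 5 (ReLU: the constant is positive).} Let $O$ be the number of occupied sites at level $1$. As in Lemma~\ref{lem:anti}, given level $1$, each value of $\bS$ has probability at most $(\EE_z|K_1|)^O$. The conditional form of~\eqref{eq:code} gives $I\ge cO-L$.

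We have $O\ge(N_1-N')/M$, where $N'$ counts the level-$1$ particles at sites holding more than $M$ particles. By Step~3, $\EE N'\to0$ as $M\to\infty$, uniformly in $L$. Since $Q_LN_1\to W>0$, taking $M$ large shows that $Q_LO$ does not tend to $0$ in $\PP_*$-probability. Hence $e_*>0$. Finally $e_*/Q_L\sim c_q\log^2D$ for some $c_q>0$, which proves (ii). \qed

\end{document}
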